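# Error-Energy Bounds for Adaptive Gradient Algorithms via a Rank-One Contraction

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper gives a short proof of the four local error-energy bounds of Sayed and Rupp for instantaneous-gradient adaptive filters. The bounds hold for arbitrary complex data and noise, provided the step-size times the input energy is at most one. The fourth bound, in which a misprinted subscript is corrected, needs this condition for the next input as well. Stacking the weight error with the noise sample turns a noisy update into a noise-free one, whose matrix changes only one direction. Two scalings of the stacked vector give two of the bounds, and the Cauchy–Schwarz inequality gives the other two. No square is expanded and no Schur complement is computed.**

## I. Introduction

The least-mean-squares (LMS) filter with a suitably small step-size does not amplify the energy of its disturbances. Hassibi, Sayed, and Kailath expressed this property as $H^\infty$ optimality [2]. Sayed and Rupp [1, Theorem 1] then obtained four bounds that hold at each iteration, for time-variant step-sizes and without statistical assumptions. Their robustness, minimax, and convergence results rest on that theorem.

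The existing proofs known to us work with quadratic expressions. In [1], two of the bounds are found by expanding squares and collecting terms, and the other two by testing block matrices for semidefiniteness. The shortest argument we know for the first bound, given for real data in [3, Lemma 1], squares two relations and subtracts them. The energy-conservation approach [4] also starts from a quadratic identity.

This paper obtains the whole theorem from one *linear* identity. The identity rewrites a noisy update as a noise-free update in one more dimension, where it is a relaxed form of Kaczmarz's projection [5]. Absorbing noise into extra coordinates is an old device. It appears in the work of Herman, Lent, and Hurwitz on inconsistent linear systems [6], and in online learning [7], [8]. The point added here is that the relative scale of the extra coordinate can be varied while the algorithm stays fixed. One scale produces the *a priori* error and another the *a posteriori* error. We have not found this derivation in the literature.

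One correction to the statement is necessary. The fourth bound, [1, (13)], is displayed with $e_p(i+1)$, and in that form it is false (see Appendix A). The proof in [1, Appendix A] and the matrix version in [1, Theorem 3] both have $e_a(i+1)$, which is the form established below.

### A. Notation

We follow the conventions of [1]. Vectors and matrices are in boldface, $*$ is the conjugate transpose, and $\|\cdot\|$ is the Euclidean norm. The inputs $\boldsymbol u_i$ and the auxiliary vector $\boldsymbol g$ are rows, and other vectors are columns. All data may be complex.

## II. The Gradient Recursion

Given scalars $d(i)$, rows $\boldsymbol u_i$ of length $M\ge1$, step-sizes $\mu(i)>0$, and an initial guess $\boldsymbol w_{-1}$, the algorithm computes

$$\boldsymbol w_i=\boldsymbol w_{i-1}+\mu(i)\boldsymbol u_i^*e(i),\qquad e(i)=d(i)-\boldsymbol u_i\boldsymbol w_{i-1}. \tag{1}$$

### A. The Data Model

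The data satisfy

$$d(i)=\boldsymbol u_i\boldsymbol w+v(i), \tag{2}$$

with $\boldsymbol w$ unknown and $v(i)$ arbitrary. Define the weight error and the *a priori* and *a posteriori* errors by

$$\tilde{\boldsymbol w}_i=\boldsymbol w-\boldsymbol w_i,\qquad e_a(i)=\boldsymbol u_i\tilde{\boldsymbol w}_{i-1},\qquad e_p(i)=\boldsymbol u_i\tilde{\boldsymbol w}_i,$$

and let $\gamma(i)=\mu^{-1}(i)-\|\boldsymbol u_i\|^2$. Then (1) and (2) read

$$\tilde{\boldsymbol w}_i=\tilde{\boldsymbol w}_{i-1}-\mu(i)\boldsymbol u_i^*e(i),\qquad e(i)=e_a(i)+v(i). \tag{3}$$

Multiplying the first relation by $\boldsymbol u_i$ gives

$$e_p(i)=e_a(i)-\mu(i)\|\boldsymbol u_i\|^2e(i). \tag{4}$$

Section III contains the complete proof of the local bounds. Sections IV–VI recover the other principal results of [1] from them by routine arguments, for which no novelty is claimed.

## III. Local Energy Bounds

We begin with a familiar fact that does not involve the filter. For $\mu>0$ and any row $\boldsymbol g$, the matrix $\boldsymbol I-\mu\boldsymbol g^*\boldsymbol g$ fixes every vector orthogonal to $\boldsymbol g^*$ and multiplies $\boldsymbol g^*$ by $1-\mu\|\boldsymbol g\|^2$. By Pythagoras' theorem,

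$$\mu\|\boldsymbol g\|^2\le2\quad\Longrightarrow\quad\|(\boldsymbol I-\mu\boldsymbol g^*\boldsymbol g)\boldsymbol z\|\le\|\boldsymbol z\|\quad\text{for all }\boldsymbol z. \tag{5}$$

Now fix $i$, take any $t\ge0$, and set

$$\boldsymbol g=\begin{bmatrix}\boldsymbol u_i& t\end{bmatrix},\qquad \boldsymbol z=\begin{bmatrix}t\,\tilde{\boldsymbol w}_{i-1}\\ v(i)\end{bmatrix}.$$

By (3), $\boldsymbol g\boldsymbol z=t\,e(i)$, and hence

$$\big(\boldsymbol I-\mu(i)\boldsymbol g^*\boldsymbol g\big)\begin{bmatrix}t\,\tilde{\boldsymbol w}_{i-1}\\ v(i)\end{bmatrix}=\begin{bmatrix}t\,\tilde{\boldsymbol w}_i\\ v(i)-\mu(i)t^2e(i)\end{bmatrix}. \tag{6}$$

The four bounds can be read from this identity.

*Theorem 1 (Sayed and Rupp):* Let (1) and (2) hold, and suppose that $\mu(i)\|\boldsymbol u_i\|^2\le1$. Then

$$\mu^{-1}(i)\|\tilde{\boldsymbol w}_i\|^2+|e_a(i)|^2\le\mu^{-1}(i)\|\tilde{\boldsymbol w}_{i-1}\|^2+|v(i)|^2, \tag{7}$$

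$$|e_p(i)|^2+|e_a(i)|^2\le\mu^{-1}(i)\|\tilde{\boldsymbol w}_{i-1}\|^2+|v(i)|^2, \tag{8}$$

$$\gamma(i)\|\tilde{\boldsymbol w}_i\|^2+|e_p(i)|^2\le\gamma(i)\|\tilde{\boldsymbol w}_{i-1}\|^2+|v(i)|^2. \tag{9}$$

If also $\mu(i)\|\boldsymbol u_{i+1}\|^2\le1$, then

$$|e_a(i+1)|^2+|e_a(i)|^2\le\mu^{-1}(i)\|\tilde{\boldsymbol w}_{i-1}\|^2+|v(i)|^2. \tag{10}$$

*Proof:* Whenever $0\le t^2\le\mu^{-1}(i)$, we have $\mu(i)\|\boldsymbol g\|^2=\mu(i)\|\boldsymbol u_i\|^2+\mu(i)t^2\le2$. By (5), the right side of (6) is then no longer than $\boldsymbol z$.

1) For $t^2=\mu^{-1}(i)$, its last entry is $v(i)-e(i)=-e_a(i)$. This proves (7).

2) For $t^2=\gamma(i)$, its last entry is $-e_a(i)+\mu(i)\|\boldsymbol u_i\|^2e(i)=-e_p(i)$, by (4). This proves (9).

3) If $\mu(i)\|\boldsymbol u_j\|^2\le1$, Cauchy–Schwarz gives $|\boldsymbol u_j\tilde{\boldsymbol w}_i|^2\le\mu^{-1}(i)\|\tilde{\boldsymbol w}_i\|^2$. Inserting this in (7) proves (8) for $j=i$ and (10) for $j=i+1$. ∎

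Dividing each inequality by its right side, when that side is nonzero, gives the ratios (10)–(13) of [1], with the correction noted above. The boundary case $\mu(i)\|\boldsymbol u_i\|^2=1$ and the case $\boldsymbol u_i=\boldsymbol 0$ are both included.

### A. Interpretation

Identity (6) explains the weights in the theorem and the limit on the step-size.

The weight $\gamma(i)$ is the value of $t^2$ at which $\mu(i)\|\boldsymbol g\|^2=1$. The matrix in (6) is then an orthogonal projection, and (9) says that projecting a vector cannot lengthen it. For the normalized step-size $\mu(i)=1/(\epsilon+\|\boldsymbol u_i\|^2)$ we have $\gamma(i)=\epsilon$, and this is the kind of augmented projection used in [6] and [8].

At $t^2=\mu^{-1}(i)$ the step overshoots the projection. The matrix is Hermitian, with $M$ eigenvalues equal to $1$ and one equal to $-\mu(i)\|\boldsymbol u_i\|^2$. Its norm is therefore $\max\{1,\mu(i)\|\boldsymbol u_i\|^2\}$. So the step-size condition is also necessary for (7) to hold for all $\tilde{\boldsymbol w}_{i-1}$ and $v(i)$. A noise-free update tolerates $\mu\|\boldsymbol g\|^2\le2$, and the noise coordinate uses up half of this allowance.

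### B. Comparison with Earlier Proofs

The table lists the work needed for each bound.

| Bound | Proof in [1] | Present proof |
|---|---|---|
| (7) | Expand a squared norm and factor the remainder | Put $t^2=\mu^{-1}(i)$ in (6) |
| (9) | Expand three squares and collect a second identity | Put $t^2=\gamma(i)$ in (6) |
| (8) | Form an $(M+1)\times(M+1)$ matrix and compute a Schur complement | Apply Cauchy–Schwarz to (7) |
| (10) | Repeat with a second matrix | The same application |

For (7) alone, the argument of [3] is about as short as ours. It verifies a five-term quadratic identity that has to be found first, and a further calculation is needed to reach (9). Step 3 above could be appended to that argument, but the two quadratic calculations would remain. Identity (6) replaces both of them, and no cross terms have to be tracked.

## IV. Global Bounds and Minimax Optimality

Assume $\mu(i)\|\boldsymbol u_i\|^2\le1$ for $0\le i\le N$. Write $\bar e_a(i)$, $\bar v(i)$, and $\bar{\boldsymbol u}_i$ for $e_a(i)$, $v(i)$, and $\boldsymbol u_i$ multiplied by $\sqrt{\mu(i)}$. Multiplying (7) by $\mu(i)$ and summing gives the global bound [1, (14)]:

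$$\Delta_N:=\|\tilde{\boldsymbol w}_N\|^2+\sum_{i=0}^N|\bar e_a(i)|^2-\|\tilde{\boldsymbol w}_{-1}\|^2-\sum_{i=0}^N|\bar v(i)|^2\le0. \tag{11}$$

If every $\gamma(i)$ is positive, dividing (9) by $\gamma(i)$ and summing gives the *a posteriori* counterpart.

The matching lower bound is the argument of [1, Section IV]. Run any causal algorithm from $\boldsymbol w_{-1}=\boldsymbol w$, with $v(i)=-e_a(i)$. This noise is well defined because $e_a(i)$ depends only on measurements before time $i$. The resulting value is $\Delta_N=\|\tilde{\boldsymbol w}_N\|^2\ge0$. Thus, among causal algorithms, (1) minimizes the supremum of $\Delta_N$ over $\boldsymbol w_{-1}$ and $v(\cdot)$, and the optimal value is zero.

## V. Convergence

*Theorem 2 ([1, Theorem 2]):* Let (1) and (2) hold, with $\mu(i)\|\boldsymbol u_i\|^2\le1$ for all $i$ and $\sum_i|\bar v(i)|^2<\infty$. Then $\bar e_a(i)\to0$. Suppose also that there are $K$ and $\delta>0$ such that

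$$\sum_{k=0}^K|\bar{\boldsymbol u}_{i+k}\boldsymbol x|^2\ge\delta^2\|\boldsymbol x\|^2 \tag{12}$$

for all $\boldsymbol x$ and all sufficiently large $i$. Then $\boldsymbol w_i\to\boldsymbol w$.

*Proof:* By (11), $\bar e_a$ is square summable and so tends to zero. Since $\|\bar{\boldsymbol u}_i\|\le1$, (3) gives $\|\tilde{\boldsymbol w}_i-\tilde{\boldsymbol w}_{i-1}\|\le|\bar e_a(i)+\bar v(i)|\to0$. For each fixed $k$, therefore,

$$|\bar{\boldsymbol u}_{i+k}\tilde{\boldsymbol w}_{i-1}|\le|\bar e_a(i+k)|+\|\tilde{\boldsymbol w}_{i+k-1}-\tilde{\boldsymbol w}_{i-1}\|\to0.$$

Now take $\boldsymbol x=\tilde{\boldsymbol w}_{i-1}$ in (12). ∎

## VI. Matrix Step-Sizes

Replace (1) by $\boldsymbol w_i=\boldsymbol w_{i-1}+\boldsymbol D_i\boldsymbol u_i^*e(i)$, where $\boldsymbol D_i$ is positive definite. For a fixed $i$, multiply the weight vectors on the left by $\boldsymbol D_i^{-1/2}$ and the input rows on the right by $\boldsymbol D_i^{1/2}$. The scalars $v(i)$, $e_a(i)$, $e_p(i)$, and $e_a(i+1)$ are unchanged, and the $i$th update becomes (1) with unit step-size. Theorem 1 then gives the following.

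*Theorem 3 ([1, Theorem 3]):* For this recursion and model (2), suppose that $\boldsymbol u_i\boldsymbol D_i\boldsymbol u_i^*\le1$. Then (7)–(9) hold with $\mu(i)$ replaced by $1$, $\gamma(i)$ by $1-\boldsymbol u_i\boldsymbol D_i\boldsymbol u_i^*$, and each $\|\tilde{\boldsymbol w}_j\|^2$ by $\tilde{\boldsymbol w}_j^*\boldsymbol D_i^{-1}\tilde{\boldsymbol w}_j$. If also $\boldsymbol u_{i+1}\boldsymbol D_i\boldsymbol u_{i+1}^*\le1$, then (10) holds with the same replacements.

## VII. Concluding Remarks

Under the step-size conditions of Theorem 1, the local bounds of [1] follow from the stability of a single noise-free update, applied to the weight error and the noise together. The *a priori* and *a posteriori* bounds describe that update at two scales. The two mixed bounds are weakenings of the *a priori* bound.

## Appendix A: The Subscript in the Fourth Bound

Take $M=1$, $\boldsymbol u_i=\boldsymbol u_{i+1}=1$, and $\mu(i)=\mu(i+1)=1$, so that all the step-size conditions hold. Let $\tilde{\boldsymbol w}_{i-1}=0$, $v(i)=1$, and $v(i+1)=2$. By (3), $e_a(i)=0$, $\tilde{\boldsymbol w}_i=-1$, and $\tilde{\boldsymbol w}_{i+1}=-2$. Hence

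$$|e_a(i)|^2+|e_p(i+1)|^2=4>1=\mu^{-1}(i)\|\tilde{\boldsymbol w}_{i-1}\|^2+|v(i)|^2.$$

The displayed form of [1, (13)] fails because $e_p(i+1)$ depends on $v(i+1)$, which does not appear on the right side.
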